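# No Constant Speedup Suffices for Routing with Time Windows Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** In orienteering with time windows a vehicle moves in a metric space and serves as many vertices as it can, each within its own window. When the number $k$ of distinct windows is fixed, maximum coverage with group budgets yields a constant fraction of the optimum, and the constant does not depend on $k$. We ask how much faster the vehicle has to move if nothing is to be lost. For every fixed $k$ we give a polynomial time algorithm that, at speed $O(\log\log k)$, serves as many vertices as the best route of speed 1. We also show that a dependence on $k$ is necessary unless P = NP. For every sufficiently large fixed $k$ it is NP-hard to decide whether all vertices can be served at speed 1, or whether this needs speed $\Omega(\log\log\log k)$. The same construction shows that inventory routing over $T$ days, in general metrics with arbitrary holding costs, is NP-hard to approximate within $\Omega(\log\log\log T)$. Thus neither the minimum speed nor the inventory routing cost has a constant factor approximation unless P = NP.

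## 1 Introduction

We consider a vehicle that has to keep appointments. The input is a finite symmetric metric $d$ on a start vertex $s$ and a set $V$ of $n$ vertices. Each vertex of $V$ has a closed time interval, its *window*. A *route of speed* $\sigma$ leaves $s$ at time 0, travels at most $\sigma$ units of distance per unit of time, and may wait. It *serves* a vertex by visiting it during its window. In *orienteering with time windows* we seek a route of speed 1 that serves the largest number of vertices. We write OPT for this number and $k$ for the number of distinct windows.

Bansal et al. [2] gave an $O(\log^2 n)$-approximation for this problem. A recent paper [8] improves the ratio to $O(\sqrt{\log n/\log\log n})$ and shows that no constant ratio is possible unless P = NP. For fixed $k$, Chekuri and Kumar [6] obtained a constant ratio independent of $k$. They reduce the problem to *maximum coverage with group budgets* (MCG), in which one set is chosen from each of several groups so as to maximize the size of the union. In their reduction a group consists of the paths that fit into one period of time.

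All these algorithms keep the speed and give up customers. We study the opposite trade.

**Time Windows with Speedup:** Here the algorithm has to serve at least OPT vertices, and we measure it by the speed it uses. The main special case is the *speeding deliveryman problem* [11], which asks for the least speed at which all of $V$ can be served. It is the natural optimization version of the feasibility question for TSP with time windows.

Constant speed is known to suffice in several settings. Frederickson and Wittman give a constant factor approximation for the deliveryman problem when all windows have the same length [11], and they study the trade between speed and coverage for such windows [12]. Bansal et al. [3] match the optimal throughput of non-preemptive scheduling on one machine at constant speed, for arbitrary windows. This is essentially the case of a star metric. Gao et al. [13] give further bicriteria results, with bounds that depend on the lengths of the windows. For fixed $k$ in general metrics, repeating the greedy algorithm of [6] until nothing is lost gives speed $O(\log n)$.

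We show that constant speed is not enough in general, but that the required speed grows very slowly with $k$.

- For every fixed $k\ge3$, a route of speed $O(\log\log k)$ that serves at least OPT vertices can be found in polynomial time (Theorem 1).
- For every sufficiently large fixed $k$, speed $\Omega(\log\log\log k)$ is needed by any polynomial time algorithm unless P = NP. This holds even when $\mathrm{OPT}=n$ and any two windows are nested or have disjoint interiors (Theorem 2).

The exponent of our running time is polynomial in $k$. We do not close the gap between the two bounds.

**Inventory Routing:** Here there is a depot and a horizon of $T$ days, and a tour from the depot is chosen for each day. Each client must be supplied by its due day, and early delivery incurs a holding cost. The goal is to minimize the total length of the tours plus the holding costs. In the *window case* every holding cost is either zero or prohibitive, so each client simply has an interval of permitted days.

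Nagarajan and Shi [16] gave an $O(\log T/\log\log T)$-approximation for polynomial holding costs. Bosman and Olver [5] obtained $O(\log\log T)$ in general, leaving open whether a constant ratio is possible. We show that it is not, unless P = NP: the window case is NP-hard to approximate within $\Omega(\log\log\log T)$ (Theorem 3). We know of no earlier super-constant lower bound for this problem or for the deliveryman problem.

**Methods:** Our algorithm starts, as in [6], by guessing a few vertices of an optimal route and forming an instance of MCG. Its rounding follows the plan of Bosman and Olver [5]: split windows at dyadic points, sample a doubly logarithmic number of times, and attach missed vertices to covered ones. Their analysis bounds the sum of the tour lengths. A bound on speed needs a bound for each period separately, and the periods may have very different durations. Most of Section 2 deals with these two points.

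The lower bound places a hard set cover instance [9, 15] at many length scales along a common family of paths. Windows get longer as the scale gets finer, and each scale forces the solution to buy new edges. The accumulation of a cost over nested scales is in the spirit of Chuzhoy and Naor [7]. The use of random wiring to keep short undirected paths on intended tracks is in the spirit of Andrews and Zhang [1].

## 2 An Algorithm with Speed $O(\log\log k)$

Fix an optimal route of speed 1. The algorithm guesses $k^{O(1)}$ vertices and integers associated with it. It tries every guess and returns the best route that respects the claimed speed. We analyze the correct guess.

### 2.1 Reduction to MCG

Time 0 and the endpoints of the windows divide the time axis into *slots*: these instants themselves, and the open intervals between consecutive ones. We number the slots $1,\dots,T$ in order. We add dummy slots at the end so that $T=O(k)$ is a power of two and exceeds a suitable absolute constant. Let $B_i$ be the duration of slot $i$. The window of $v$ is an interval $I_v$ of slots.

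Call a slot *used* if the optimal route serves a vertex in it. The vertices served in a used slot $i$ form a path $P_i$ of length at most $B_i$. We guess the used slots and the first vertex $s_i$ of each $P_i$.

**Lemma 1.** *Let $\beta\ge1$. Suppose each used slot $i$ has a closed walk from $s_i$ of length at most $\beta B_i$. Then a route of speed $3\beta$ traverses each of these walks within its slot.*

*Proof.* Traverse each walk in the middle third of its slot. Let $i<i'$ be consecutive used slots, separated by time $\tau$. The optimal route shows that $d(s_i,s_{i'})\le B_i+\tau+B_{i'}$. We have time $B_i/3+\tau+B_{i'}/3$ for this move, so speed 3 is enough. The initial move from $s$ is handled in the same way. □

We next make the durations comparable. For each used slot guess a set $Z_i$ of at most $T+1$ vertices of $P_i$ such that every vertex of $P_i$ is within distance $B_i/T$ of $Z_i$. A used slot $i$ is *available* to $v$ if $i\in I_v$ and $d(v,Z_i)\le B_i/T$.

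Vertices with no available slot are not served by the optimal route, and we discard them. For any other vertex let $b(v)$ be the largest duration of an available slot. If $b(v)=0$, then $v$ is served by a walk of length zero. Otherwise $v$ belongs to *band* $h=\lfloor\log_T b(v)\rfloor$. The slots of band $h$ are the used slots with $T^{h-1}\le B_i<T^{h+1}$.

**Lemma 2.** *Fix a band. Its slots $i$ have walks $P'_i$ from $s_i$, of length at most $5B_i$, such that every vertex $v$ of the band served by the optimal route lies on some $P'_i$ with $i\in I_v$.*

*Proof.* Start with $P'_i=P_i$. Suppose $v$ is in band $h$ and is served in slot $j$. This slot is available to $v$, so $B_j<T^{h+1}$. If $B_j\ge T^{h-1}$ we are done.

Otherwise let $i$ be an available slot with $B_i=b(v)$. Then $B_j<B_i/T$. Add to $P'_i$ an excursion that goes from $Z_i$ to $v$, traverses $P_j$ in both directions, and returns. Its length is at most $4B_i/T$. One excursion for each pair $(i,j)$ is enough, so $P'_i$ receives at most $T$ of them. □

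There are at most $T$ nonempty bands, and each slot belongs to at most two. We may therefore treat the bands separately and lose a factor of two in speed. Fix a band, and guess the number $M$ of its vertices that the optimal route serves. Rescale distance and time so that $T^5\le B_i<T^7$ for its slots.

Cut the vertex sequence of $P'_i$ greedily into stretches of length at most 1. There are at most $5B_i+1\le6B_i$ stretches. We guess their first vertices and call them the *depots* of slot $i$. The band has at most $6T^8$ depots.

A *trip* of slot $i$ is a closed walk of length at most 10 through one of its depots. The depots of slot $i$ lie on a closed walk from $s_i$ of length at most $10B_i$. By Lemma 1 it suffices to serve $M$ vertices of the band with $O(B_i\log\log T)$ trips in each slot $i$.

For a depot $a$ of slot $i$ we define a group $G_a$. It consists of all sets $S$ of vertices of the band such that $i\in I_v$ for all $v\in S$, and $S$ lies on a path of length at most 1 from $a$. By Lemma 2 this instance of MCG has value at least $M$.

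Suppose each group $G_a$ carries a probability distribution $x_a$. For a set $J$ of slots write
$$x(v,J)=\sum_{a\text{ a depot of a slot in }J}\ \ \sum_{S\in G_a:\,v\in S}x_{a,S},$$
and let $x(v)=x(v,I_v)$.

**Lemma 3.** *Distributions of polynomial support with $\sum_v\min\{1,4x(v)\}>M-1$ can be found in polynomial time.*

*Proof.* We use approximate separation, as in [10]. Let $\mathrm{LP}(\alpha)$ maximize $\sum_v y_v$ over nonnegative variables subject to $y_v\le1$, $y_v\le\alpha x(v)$ and $\sum_Sx_{a,S}\le1$. Its dual minimizes $\sum_vz_v+\sum_a\mu_a$ over nonnegative variables subject to $z_v+p_v\ge1$, and $\mu_a\ge\alpha\, p(S)$ for all $S\in G_a$.

Maximizing $p(S)$ over $G_a$ is an orienteering problem without windows. The 3-approximation of [2], after rounding the weights, gives a 4-approximate oracle for it.

Run the ellipsoid method with this oracle on the dual of $\mathrm{LP}(4)$, with the objective restricted to be at most $M-1/2$. A point that passed all tests would be feasible for the dual of $\mathrm{LP}(1)$, whose value is at least $M$. So the method finds polynomially many constraints that are jointly infeasible. By duality, $\mathrm{LP}(4)$ restricted to the corresponding sets has value more than $M-1/2$. Solve it, and put any remaining probability on the empty set. □

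Call $v$ *heavy* if $x(v)\ge1/8$, and *light* otherwise. Sixteen independent draws from each group cover a light vertex with probability at least $1-e^{-16x(v)}\ge4x(v)$. Some outcome of these draws therefore covers at least $\sum_{v\text{ light}}4x(v)$ light vertices. By Lemma 3 it remains to serve *every* heavy vertex.

### 2.2 Serving the Heavy Vertices

The *dyadic* intervals of slots are those obtained from $\{1,\dots,T\}$ by repeated halving. Each slot lies in $\lambda=1+\log_2T$ of them.

**Lemma 4.** *Each heavy vertex can be given a pair of intervals $D_v\subseteq J_v\subseteq I_v$, called its type, with $x(v,J_v)\ge1/32$ and $x(v,D_v)\ge1/(32\lambda)$. Moreover each slot lies in $D$ for at most $2\lambda^2$ types $(D,J)$.*

*Proof.* Either $I_v$ is a single slot, or it is the union of a suffix of one dyadic interval and a prefix of the next. So $I_v$ contains a prefix or suffix $I'$ of a dyadic interval $E$ with $x(v,I')\ge1/16$. By symmetry assume that $I'$ is a prefix.

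Write $I'$ as a union of at most $\lambda$ consecutive dyadic intervals. Let $D_v$ be the last of them with $x(v,D_v)\ge1/(32\lambda)$, and let $J_v$ be the prefix of $E$ that ends with $D_v$. The intervals after $D_v$ contribute less than $1/32$, so $x(v,J_v)\ge1/32$.

A type is determined by the two nested dyadic intervals $D_v\subseteq E$ and by the choice between prefix and suffix. This gives the last claim. □

For each type take the vertices of that type and an artificial root $*$, joined to each of them by an edge of length 1. Compute a minimum spanning tree and root it at $*$. Let $w_v$ be the length of the edge from $v$ to its parent. Then $w_v\le1$, since otherwise this edge could be replaced by the edge from $v$ to $*$. These weights are the cost shares of Bird [4], and the next lemma is his argument.

**Lemma 5.** *If $S\in G_a$ and all vertices of $U\subseteq S$ have the same type, then $w(U)\le2$.*

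*Proof.* Delete the parent edges of the vertices of $U$. Every remaining component contains $*$ or a vertex of $U$. A path through $U$ of length at most 1, together with one edge to $*$, reconnects them. The claim follows from the minimality of the tree. □

Let $c=\lceil32\ln(768\lambda^3)\rceil=O(\log\log T)$. The algorithm is as follows. Its last two steps are specified in the proof of Lemma 7.

> Algorithm **Serve**
> Draw $c$ sets independently from each $x_a$, and serve each drawn set by one trip.
> Call a heavy vertex $v$ *missed* if no set drawn for a slot in $J_v$ contains it.
> Use the spanning trees to group the missed vertices into clusters.
> Combine the clusters into trips and distribute these among the slots.

We charge each missed vertex to the slots of $D_v$. The charge to slot $i$ is
$$Y_i=\sum_{v\text{ missed},\ i\in D_v}w_v\,\frac{x(v,\{i\})}{x(v,D_v)}.$$

**Lemma 6.** *With positive probability $Y_i\le2B_i$ for all slots $i$ of the band.*

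*Proof.* By Lemmas 4 and 5, within any set of any group the heavy vertices with $i\in D_v$ have total weight at most $4\lambda^2$. A heavy vertex is missed with probability at most $e^{-c/32}$. Since slot $i$ has at most $6B_i$ depots,
$$\mathbf E[Y_i]\le e^{-c/32}\cdot32\lambda\cdot6B_i\cdot4\lambda^2\le B_i.$$
There are at most $6cT^8$ draws, and changing one changes $Y_i$ by at most $4\lambda^2$. As $B_i\ge T^5$, McDiarmid's inequality gives
$$\Pr[Y_i>2B_i]\le\exp\left(-\frac{T^2}{48c\lambda^4}\right)<\frac1T.$$
A union bound over the slots completes the proof. □

**Lemma 7.** *If $Y_i\le2B_i$ for all $i$, then the missed vertices can be served with $O(cB_i)$ trips in each slot $i$. The trips can be found in polynomial time.*

*Proof.* *Clusters.* Process each spanning tree from the leaves up. A missed vertex may hand its parent one set of missed vertices. This set has weight less than 1, and the parent edges of its members form a tree that contains the receiving vertex.

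A missed vertex $u$ merges the sets it receives one at a time. Whenever the accumulated weight reaches 1, it sets the accumulated vertices aside as a *big cluster*. It then adds itself to what remains. The result becomes a big cluster if its weight is at least 1, and is handed to the parent otherwise. Nothing is handed to $*$, because children of $*$ have weight 1. A set handed to a vertex $u$ that is not missed becomes a *small cluster* with *anchor* $u$.

The clusters partition the missed vertices. Each cluster $C$ has a single type $(D_C,J_C)$. It is spanned, together with its anchor if it has one, by a tree in the metric of length at most $w(C)<2$.

*Homes.* The terms of the sums $Y_i$ distribute the weight of every cluster among the slots. By the rounding theorem of Lenstra, Shmoys and Tardos [14], a fractional assignment of jobs to machines can be made integral within its support, adding at most the largest job size to each load. So each cluster gets a *home* slot $h(C)\in D_C$ with two properties:

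- some vertex of $C$ is within distance 1 of a depot of $h(C)$;
- the clusters with home $i$ have total weight at most $Y_i+2\le3B_i$.

A cluster of weight zero gets any home in $D_C$ with the first property. Every big cluster can be served by one trip of its home.

*Batches.* The anchor of a small cluster $C$ lies in a set drawn for a slot in $J_C$. Attach $C$ to one such draw.

Consider a draw $S$ for slot $t$. List the clusters attached to it that have $h(C)\ge t$, in increasing order of home. Cut the list into consecutive *batches*, closing a batch as soon as its weight reaches 1. Each batch has weight less than 2. Together with the path through $S$ it forms a connected graph of length at most 3. The first batch is served by one trip of slot $t$.

Let $C'$ be a cluster in some batch. We claim that the whole next batch can be served by one trip of slot $h(C')$. Every cluster $C$ in the next batch satisfies $t\le h(C')\le h(C)$. Both $t$ and $h(C)$ lie in the interval $J_C$, so $h(C')$ lies in the window of every vertex of $C$. Also, a depot of $h(C')$ is within distance 2 of the anchor of $C'$, which is in $S$. So a closed walk of length $2(2+3)=10$ suffices.

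Clusters with $h(C)<t$ are treated in the same way, in decreasing order of home.

*Counting.* First batches need at most two trips per draw, hence at most $12cB_i$ trips in slot $i$. Assign each big cluster to its home. Assign each later batch fractionally to the homes of the clusters in the preceding batch, in proportion to their weights. Big clusters and preceding batches have weight at least 1. So the fractional number of trips assigned to slot $i$ is at most the total weight of the clusters with home $i$, which is at most $3B_i$. By the integrality of bipartite flows there is an integral assignment with at most $\lceil3B_i\rceil$ such trips in slot $i$. □

There are $k^{O(1)}$ draws in all, each from a distribution of polynomial support. We can therefore enumerate their outcomes, for the light vertices and for the heavy ones. Each slot of the band receives $O(cB_i)$ trips, and Lemma 1 gives the following.

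**Theorem 1.** *For instances with at most $k\ge3$ distinct windows, a deterministic algorithm finds a route of speed $O(\log\log k)$ that serves at least OPT vertices. On inputs of size $N$ it runs in time $N^{k^{O(1)}}$.*

A finite positive minimum speed is the length of a path divided by the difference of two input times. So only polynomially many powers of two need to be tried as the unit of speed.

**Corollary 1.** *For every fixed $k\ge3$, the speeding deliveryman problem with $k$ distinct windows has a polynomial time $O(\log\log k)$-approximation.*

## 3 Hardness of Approximation

Fix an integer $g\ge2$. We construct instances with gap $g/4$ in which the number of windows depends only on $g$.

### 3.1 A Hard Set System

We use the reduction of Lund and Yannakakis [15]. We include the proof because we need bounds on its parameters.

**Lemma 8.** *Let $\delta=2^{-16g-2}$. There are integers $f=g^{O(1)}$ and $\Delta=2^{g^{O(1)}}$ for which the following problem is NP-hard. We are given a ground set $X$ of $m\Delta$ elements and a family $\mathcal S$ of sets of size $\Delta$, with every element in at least one and at most $f$ sets. We must distinguish between two cases.*

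- *Yes: some $m$ sets cover $X$.*
- *No: any collection of at most $4gm$ sets leaves at least $\delta|X|$ elements uncovered.*

*Proof.* A label cover instance is a bipartite graph with a map $\pi_{uv}$ from left labels to right labels on each edge $uv$. A labeling satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to the label of $v$. By the PCP theorem and parallel repetition [17], in the form used by Feige [9], there is a constant $\gamma<1$ with the following property. For every fixed $r$ it is NP-hard to distinguish satisfiable instances from those in which at most a $\gamma^r$ fraction of the edges can be satisfied. Left vertices have degree $3^r$ and $7^r$ labels, and right vertices have degree $5^r$ and $2^r$ labels.

Replace each left vertex by $3^r$ copies and each right vertex by $5^r$ copies. This preserves the optimal fraction and makes the graph $15^r$-regular. Let $m$ be the number of vertices. Choose $r=O(\log g)$ with $\gamma^r\le1/(256g^2)$.

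The elements are the pairs $(uv,z)$, where $uv$ is an edge and $z$ is a 0/1 vector indexed by the right labels. There is one set for each vertex and each of its labels. The element $(uv,z)$ belongs to the set $(v,b)$ if $z_b=1$, and to the set $(u,a)$ if $z_{\pi_{uv}(a)}=0$. We can take $\Delta=15^r2^{2^r-1}$ and $f=7^r+2^r$. A satisfying labeling gives a cover by $m$ sets.

In the other case, view a collection of at most $4gm$ sets as lists of labels at the vertices. At least half of the edges have at most $16g$ labels on their two lists together. Suppose such an edge has a satisfying pair on its lists. Then choosing a random label from every list satisfies it with probability at least $1/(8g)^2$. So these edges form at most a $64g^2\gamma^r\le1/4$ fraction of all edges.

Hence a quarter of the edges have at most $16g$ listed labels and no satisfying pair. On each of them at least a $2^{-16g}$ fraction of the elements is uncovered. □

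### 3.2 The Construction

The following integers, and the number $\varepsilon=\delta/32$, depend only on $g$:
$$q=f\Delta,\qquad Q=\frac{16f^2}{\varepsilon^2},\qquad R=qQ+1,\qquad L=\frac{32fg}{\delta}+1,$$
$$\ell=R^L,\qquad F=\frac{32\ell^2(\ell f^2)^{\ell+1}}{\varepsilon},\qquad T=F^L.$$
We have $\log R=g^{O(1)}$ and $L=2^{O(g)}$. Therefore
$$\log\log T=2^{O(g)}.\tag{1}$$

Color the elements of $X$ greedily with $q$ colors so that the elements of each set have distinct colors. For each element $e$, give the sets $S\ni e$ distinct indices $i(e,S)\in\{1,\dots,f\}$.

**Days:** There are $T$ days. For $0\le j\le L$ we divide them into *level $j$ blocks* of $F^j$ consecutive days.

**Positions:** The positions are $0,1,\dots,\ell$. Let $\ell_j=R^{L-j}$. A *level $j$ range* is the interval between two consecutive multiples of $\ell_j$. For $1\le j\le L$, a position has *level $j$* if it is a multiple of $\ell_j$ but not of $\ell_{j-1}$. Each level $j-1$ range contains $R-1=qQ$ positions of level $j$. We color them with the $q$ colors, using each color $Q$ times. Thus a higher level means a longer block and a finer spacing of positions.

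**Permutations:** For each position $p$ of level $j$ and each $i\le f$ we choose a permutation $\varphi_{p,i}$ of the days that maps every level $j$ block to itself.

A *switch* is a triple $(p,i,i')$ with $i\ne i'$. It takes day $t$ to day $\varphi_{p,i'}(\varphi_{p,i}^{-1}(t))$, and in doing so it *uses* the pair $(p,\varphi_{p,i}^{-1}(t))$. A *word* is a sequence of between 1 and $\ell$ switches in which consecutive switches have different positions. The level of a word is the largest level of its positions. A *return* consists of a day $t$ and a word, of some level $h$, that takes $t$ to a day in the level $h-1$ block of $t$.

**Lemma 9.** *The permutations can be chosen so that the following hold.*

*(a) There are at most $\varepsilon T$ returns.*

*(b) Let $1\le j\le L$. Let $W$ be a level $j$ block, and let $P$ be the set of the $Q$ level $j$ positions of one color in one level $j-1$ range. Then for all $U_1,\dots,U_f\subseteq W$, the fraction of pairs $(p,t)\in P\times W$ with $\varphi_{p,i}(t)\in U_i$ for every $i$ is at least $\prod_i(|U_i|/|W|)-\varepsilon$.*

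*Proof.* Choose all permutations uniformly and independently on each block.

(a) Fix a day and a word of level $h$. The word applies at most $2\ell$ permutations or inverses. Reveal their values one step at a time. Call a step at a position of level $j$ *unlucky* if it lands in the level $j-1$ block of a day visited earlier, including the starting day.

Until the first unlucky step all visited days are distinct. The current day has then been involved only in the preceding step, and that step used a different permutation. So the next value has not been revealed, and it is uniform among at least $F^j-2\ell$ days. The step is unlucky with probability at most
$$\frac{2\ell F^{j-1}}{F^j-2\ell}\le\frac{4\ell}{F}.$$

Suppose no step is unlucky. Then the last step of level $h$ ends outside the level $h-1$ block of the starting day. All later steps preserve level $h-1$ blocks, so we do not have a return. The probability of a return is thus at most $8\ell^2/F$.

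There are at most $(\ell f^2)^{\ell+1}$ words, so the expected number of returns is at most $\varepsilon T/4$. Hence (a) fails with probability at most $1/4$.

(b) Fix $W$, $P$ and the sets $U_i$. The expected number of pairs in question is $Q|W|\prod_i(|U_i|/|W|)$. Exchanging two values of one permutation changes this number by at most 2. So revealing the $fQ|W|$ relevant values one at a time gives a martingale with differences at most 2. By Azuma's inequality the bound in (b) fails with probability at most
$$\exp\left(-\frac{\varepsilon^2Q|W|}{8f}\right)=e^{-2f|W|}.$$
There are $2^{f|W|}$ choices of the sets $U_i$, and at most $\ell T$ choices of $(P,W)$. Since $|W|\ge F$, property (b) fails with probability at most $\ell F^Le^{-F}<1/2$. □

Fix such permutations. They depend only on $g$, so they can be built into the reduction. For each return we *delete* the pair used by its first switch. At most $\varepsilon T$ pairs are deleted.

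**The Graph:** For each set $S\in\mathcal S$ and each day $t$ create a *lane* $(S,t)$. This is a path with one vertex at each position and with edges of length 1. Join its vertex at position 0 to the start vertex $s$ by an edge of length $\ell$.

A *level $j$ triple* $(p,e,t)$ consists of a position $p$ of level $j$, an element $e$ with the color of $p$, and a day $t$. Its lanes are
$$\bigl(S,\ \varphi_{p,i(e,S)}(t)\bigr)\qquad\text{for }S\ni e.$$
Unless $(p,t)$ was deleted, we identify the vertices at position $p$ on these lanes and call the resulting vertex a *level $j$ request*. Its *block* is the level $j$ block containing $t$. This block contains the days of all its lanes.

A set has at most one element of each color. So each vertex of a lane belongs to at most one triple, and different triples give different requests. Edges are never identified. The metric is the shortest path metric of this graph on $s$ and the requests. It is computed in polynomial time.

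Put $H=m\ell T$. The number of level $j$ triples is $n_j=R^{j-1}Q|X|T$. Since $|X|=m\Delta$ and $R\le2f\Delta Q$,
$$n_j\ell_j=\frac{HQ\Delta}{R}\ge\frac H{2f}.\tag{2}$$

### 3.3 Analysis

A *schedule* assigns every request to a day in its block, and gives for each day a walk in the graph through the requests assigned to that day. Its cost is the total length of the walks.

**Lemma 10.** *In the Yes case there is a schedule in which every walk starts and ends at $s$ and has length $4m\ell$.*

*Proof.* On day $t$, for each of the $m$ sets $S$ of the cover, go from $s$ to the far end of lane $(S,t)$ and back. For every request $(p,e,t')$ some set of the cover contains $e$. So one of its lanes is traversed, on a day in its block. □

For the No case we need to understand short paths. A *level $j$ segment* is the part of one lane over one level $j$ range. It has length $\ell_j$.

**Lemma 11.** *Let $u$ and $u'$ be distinct level $j$ requests with the same block. Every simple path from $u$ to $u'$ of length at most $\ell$ begins with a complete level $j$ segment.*

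*Proof.* The path is too short to pass through $s$, so it can change lanes only at requests. A change from the lane of $S$ to the lane of $S'$ at the request $(p,e,t)$ acts on the day of the lane as the switch $(p,i(e,S),i(e,S'))$. It uses the pair $(p,t)$, which was not deleted. Consecutive changes occur at different vertices of one lane, hence at different positions. So the changes, if there are any, form a word.

Suppose this word has level $h>j$. The days of the first and last lanes lie in the common block of $u$ and $u'$, and therefore in one level $h-1$ block. So we have a return. The pair used by its first switch was deleted, which is a contradiction.

Thus the path changes lanes only at multiples of $\ell_j$. It also starts and ends at such positions. Being simple, it cannot turn around within a lane. So its first $\ell_j$ edges form a level $j$ segment. □

Assume now that we are in the No case and that some schedule has cost at most $gH$. Call a segment *bought* if each of its edges lies on some walk of the schedule. Let $A_j$ be the total length of the bought level $j$ segments. Segments of one level are edge-disjoint, so $A_j\le gH$ for $0\le j\le L$.

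We show that $A_j$ grows by a fixed amount at each level. Fix $j\ge1$. The next lemma says that almost every level $j$ request forces the purchase of a level $j$ segment.

**Lemma 12.** *All but at most $2\varepsilon n_j$ level $j$ requests are endpoints of bought level $j$ segments.*

*Proof.* For each day, list the level $j$ requests assigned to it in the order in which its walk first visits them. These requests have the same block. Suppose the walk goes from $u$ to the next request in the list within length $\ell_{j-1}\le\ell$. This part of the walk contains a simple path between the two requests. By Lemma 11, $u$ is an endpoint of a bought level $j$ segment.

At most $T\le n_j/Q\le\varepsilon n_j$ requests are last in their lists. By (2), the number of requests followed by a longer gap is at most
$$\frac{gH}{R\ell_j}\le\frac{2fg}{R}\,n_j\le\varepsilon n_j,$$
where we used $R\ge16f^2/\varepsilon^2$ and $g\le1/\varepsilon$. □

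Call a level $j$ triple $(p,e,t)$ *free* if, on each of its lanes, the level $j-1$ segment containing position $p$ is not bought. The bought segments of level $j-1$ play the role of sets in the set cover instance, and so they leave many triples free.

**Lemma 13.** *At least $(\delta/4-\varepsilon)n_j$ level $j$ triples are free.*

*Proof.* A *cell* consists of a level $j-1$ range and a level $j$ block. Every level $j-1$ segment and every level $j$ triple belongs to exactly one cell, and all cells have the same number of triples. There are $R^{j-1}T/F^j$ cells. At most $gH/\ell_{j-1}=gmTR^{j-1}$ segments of level $j-1$ are bought. So at least half of the cells contain at most $2gmF^j$ of them.

Fix such a cell, with block $W$. For $S\in\mathcal S$ let $U_S$ be the set of days $t\in W$ for which the segment of lane $(S,t)$ in the cell is not bought. Put $\rho_S=1-|U_S|/|W|$. Then $\sum_S\rho_S\le2gm$.

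Choose each set $S$ independently with probability $\rho_S$. With probability at least $1/2$ at most $4gm$ sets are chosen, and then at least $\delta|X|$ elements are uncovered. Hence
$$\frac1{|X|}\sum_{e\in X}\ \prod_{S\ni e}(1-\rho_S)\ \ge\ \frac\delta2.$$

For each element $e$ apply Lemma 9(b) to the positions with the color of $e$. Take $U_{i(e,S)}=U_S$ for $S\ni e$, and $U_i=W$ for the remaining indices. It follows that at least a $\prod_{S\ni e}(1-\rho_S)-\varepsilon$ fraction of the triples of the cell with element $e$ are free. Every element occurs in $Q|W|$ triples of the cell. So at least a $\delta/2-\varepsilon$ fraction of the triples of the cell are free. This holds for at least half of the cells. □

**Lemma 14.** *In the No case every schedule has cost more than $gH$.*

*Proof.* Suppose not, and define $A_j$ as above. At most $\varepsilon T|X|\le\varepsilon n_j$ level $j$ triples fail to be requests because of deleted pairs. By Lemmas 12 and 13, at least
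$$(\delta/4-4\varepsilon)n_j=\delta n_j/8$$
level $j$ requests are free and are endpoints of bought level $j$ segments. A segment has two endpoints, so there are at least $\delta n_j/16$ such segments.

Consider one of them. It lies on a lane of its free endpoint, inside the level $j-1$ segment that contains this endpoint. That larger segment is not bought. On the other hand, every level $j$ segment inside a bought level $j-1$ segment is itself bought. With (2) this gives
$$A_j\ \ge\ A_{j-1}+\frac{\delta n_j\ell_j}{16}\ \ge\ A_{j-1}+\frac{\delta H}{32f}.$$
Summing over $j=1,\dots,L$ yields $A_L\ge L\delta H/(32f)>gH$, a contradiction. □

### 3.4 Consequences

**Time Windows:** Let day $t$ be the time interval $[4m\ell(t-1),\,4m\ell t]$. Let the window of a request be the union of the days in its block. There are at most $T$ distinct windows, and any two are nested or have disjoint interiors.

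In the Yes case, the walks of Lemma 10 form a route of speed 1 that serves every request. Conversely, suppose a route of speed $\sigma$ serves every request. Assign each request to a day of its block during which it is served. This gives a schedule of cost at most $4\sigma m\ell T=4\sigma H$. In the No case Lemma 14 therefore implies $\sigma>g/4$.

Given a sufficiently large $k$, by (1) we can choose $g=\Omega(\log\log\log k)$ with $T\le k$.

**Theorem 2.** *There is a constant $c_0>0$ such that the following holds for every sufficiently large fixed $k$. Among instances with at most $k$ distinct windows, any two of which are nested or have disjoint interiors, it is NP-hard to distinguish between two cases:*

- *a route of speed 1 serves every vertex;*
- *no route of speed $c_0\log\log\log k$ serves every vertex.*

*In particular, the speeding deliveryman problem in general metrics has no constant factor approximation unless P = NP.*

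**Inventory Routing:** Take $s$ as the depot and the requests as the clients. The permitted days of a client are those of its block. In the Yes case Lemma 10 gives tours of total length at most $4H$. In the No case Lemma 14 shows that every solution has length more than $gH$. A longer horizon is obtained by adding days without clients.

**Theorem 3.** *There is a constant $c_0>0$ such that, for every sufficiently large fixed $T$, the window case of inventory routing over $T$ days in general metrics is NP-hard to approximate within $c_0\log\log\log T$. In particular, inventory routing has no constant factor approximation unless P = NP.*

## References

1. M. Andrews and L. Zhang. Hardness of the undirected congestion minimization problem. *SIAM J. on Computing*, 37(1), 2007.
2. N. Bansal, A. Blum, S. Chawla, and A. Meyerson. Approximation algorithms for deadline-TSP and vehicle routing with time-windows. *Proc. of STOC*, 2004.
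3. N. Bansal, H.-L. Chan, R. Khandekar, K. Pruhs, B. Schieber, and C. Stein. Non-preemptive min-sum scheduling with resource augmentation. *Proc. of FOCS*, 2007.
4. C. Bird. On cost allocation for a spanning tree: a game theoretic approach. *Networks*, 6, 1976.
5. T. Bosman and N. Olver. Improved approximation algorithms for inventory management problems. *Proc. of IPCO*, 2020.
6. C. Chekuri and A. Kumar. Maximum coverage problem with group budget constraints and applications. *Proc. of APPROX*, 2004.
7. J. Chuzhoy and J. Naor. New hardness results for congestion minimization and machine scheduling. *Journal of the ACM*, 53(5), 2006.
8. Directed $k$-tour, $k$-stroll, and orienteering: constant-factor approximations and the effect of time windows. arXiv:2612.20885, 2026.
9. U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4), 1998.
10. L. Fleischer, M. Goemans, V. Mirrokni, and M. Sviridenko. Tight approximation algorithms for maximum general assignment problems. *Proc. of SODA*, 2006.
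11. G. Frederickson and B. Wittman. Approximation algorithms for the traveling repairman and speeding deliveryman problems. *Algorithmica*, 62, 2012.
12. G. Frederickson and B. Wittman. Speedup in the traveling repairman problem with unit time windows. arXiv:0907.5372, 2009.
13. J. Gao, S. Jia, J. Mitchell, and L. Zhao. Approximation algorithms for time-window TSP and prize collecting TSP problems. *Algorithmic Foundations of Robotics XII*, 2020.
14. J. K. Lenstra, D. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 46, 1990.
15. C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *Journal of the ACM*, 41(5), 1994.
16. V. Nagarajan and C. Shi. Approximation algorithms for inventory problems with submodular or routing costs. *Mathematical Programming*, 160, 2016.
17. R. Raz. A parallel repetition theorem. *SIAM J. on Computing*, 27(3), 1998.
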